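# Sharp bounds for latent regressions in competing risks models with bounded Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** For dependent competing risks with covariates and right censoring, we determine exactly which latent lifetime distributions agree with the data when the strength of the dependence is bounded and no copula family is assumed. Knowing that Kendall's tau is zero does not narrow Peterson's pointwise bounds at all. If the cross-ratio is at least one and tau is at most $\kappa$, the Kaplan–Meier limit overstates the latent survival function by a factor of at most $\exp\{\kappa/(2S^2)\}$, where $S$ is the all-cause survival function. Together with Peterson's bound, this is sharp for every observed law. These results follow from a parametrization of all the latent laws that reproduce the data. We deduce sharp bounds for latent regression functions, and we estimate the whole identified set at the optimal almost sure uniform rate.

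**Keywords:** *Competing risks, latent regression function, Kendall's tau, partial identification, right censoring, convergence rate.*

**AMS Subject Classification:** *62N01; 62N02; 62H05; 62G20*

## 1 Introduction

A competing risks study records only the first of several possible failures, together with its cause (see e.g. Kalbfleisch and Prentice (1980)). Many of the questions put to such data concern a lifetime that is not recorded, such as survival after a cause has been eliminated or survival without informative dropout.

Let $T_1,\dots,T_m$ be the latent failure times, $X$ their minimum, $\eta$ a cause at which the minimum is reached, and $Z\in\mathbb R^d$ a covariate. A censoring time $L$ is independent of $(X,\eta)$ given $Z$. One observes $n$ independent copies of $(Y,\xi,Z)$, where $Y=X\wedge L$ and $\xi=\eta I(X\le L)$. Fix a nonempty proper subset $A$ of the causes and put
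$$T=\min_{j\in A}T_j,\qquad T^*=\min_{j\notin A}T_j .$$
Our object is the conditional law of $T$, and in particular the latent regression function
$$r(z)=\mathbb E[\psi(T\wedge t_0)\mid Z=z].\tag{1.1}$$

This function is not identifiable (Tsiatis, 1975). Bordes and Gneyou (2011) therefore replace it by cause-specific regression functions, which they estimate uniformly in $z$. Without further assumptions, the law of $T$ is confined only by the wide bounds of Peterson (1976); see also Bedford and Meilijson (1997). Restrictions on covariate effects can narrow these bounds or restore identification (Heckman and Honoré (1989), Willems et al. (2025), Tedesco (2026)). Slud and Rubinstein (1983) instead bound an unobservable hazard ratio at every time.

The usual remedy is to choose a copula family and vary its parameter, commonly expressed through Kendall's tau (see e.g. Klein and Moeschberger (1988), Zheng and Klein (1995), Rivest and Wells (2001), Braekers and Veraverbeke (2005), Fan and Liu (2018)). Simulations of Zheng and Klein suggest that the strength of the association matters more than the family. To our knowledge, what a bound on Kendall's tau implies without a family has not been determined.

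In this paper we answer that question. Write $S$ for the survival function of $X$, $K_1$ for the limit of the Kaplan–Meier estimator of $T$, and $\tau$ for Kendall's tau between $T$ and $T^*$, all given $Z=z$. If the cross-ratio is at least one and $\tau\le\kappa$, the exact range of the latent survival probability is
$$S(t)\vee K_1(t)\,e^{-\kappa/(2S(t)^2)}\ \le\ \mathbb P[T>t\mid Z=z]\ \le\ K_1(t).\tag{1.2}$$
With no condition on the sign of the dependence, even $\tau=0$ leaves Peterson's interval unchanged.

Both facts come from a general result. For every candidate law of $T$, we describe all joint laws that reproduce the data (Theorem 3.1) and compute the least dependence among them (Theorem 3.2). This also gives sharp bounds for dependence of varying sign, and sharp bounds on (1.1). A separate argument treats dependence created by an omitted covariate. Section 4 gives the uniform convergence rate of the estimated identified set.

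## 2 Definitions and estimators

We fix $z$ and omit it from the notation until the estimators are introduced. Set
$$N_1(t)=\mathbb P[X\le t,\eta\in A],\qquad N_2(t)=\mathbb P[X\le t,\eta\notin A],\qquad S=1-N_1-N_2 .$$
We assume that $X$ is finite with a continuous law, and that $S>0$ on $[0,\infty)$. For $l=1,2$ let $\Lambda_l(t)=\int_0^t dN_l/S$ and $K_l=e^{-\Lambda_l}$, so that $S=K_1K_2$. For a distribution function $F$ we write $\bar F=1-F$ and $F^{-1}(u)=\inf\{t:F(t)\ge u\}$.

A *model* consists of a pair $(U,V)$ distributed according to a copula $C$, two distribution functions $F,G$ on $[0,\infty]$, and a label $\varepsilon\in\{1,2\}$. With $T=F^{-1}(U)$ and $T^*=G^{-1}(V)$, we require $T\le T^*$ when $\varepsilon=1$, $T^*\le T$ when $\varepsilon=2$, and
$$\mathbb P[T\wedge T^*\le t,\ \varepsilon=l]=N_l(t),\qquad l=1,2 .$$
Ties and atoms are allowed, and all dependence coefficients refer to $C$.

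By Sklar's theorem every latent vector gives a model. Conversely, a model gives a latent vector with the prescribed $m$ incidence functions. Draw $j\in A$ from the law of $\eta$ given $X=t$ and $\eta\in A$, evaluated at $t=T$. Set $T_j=T$, make the other times in $A$ infinite, and proceed likewise outside $A$.

Let $(U',V')$ be an independent copy of $(U,V)$ and let $\omega=\operatorname{sign}\{(U-U')(V-V')\}$. The local Kendall's tau is
$$\tau_{\rm loc}=\mathbb E[\omega\mid U\wedge U',\,V\wedge V'].$$
For a smooth copula it equals $(\vartheta-1)/(\vartheta+1)$, where $\vartheta$ is the cross-ratio (Oakes, 1989). We use
$$\tau=\mathbb E\,\tau_{\rm loc},\qquad \bar\tau=\mathbb E\,|\tau_{\rm loc}| .$$
Thus $\bar\tau=|\tau|$ whenever the local dependence has a constant sign.

Put $\bar C(u,v)=\mathbb P[U>u,V>v]$ and
$$x_u(v)=\mathbb P[V>v\mid U>u],\qquad y_u(v)=\mathbb P[V>v\mid U=u].$$
The *rank kernel* of $C$ is the family of distribution functions
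$$\rho_u(x)=\mathbb P[x_u(V)\le x\mid U=u],\qquad 0\le x\le1 .$$
It describes where an individual failing at $u$ ranks, in the second coordinate, among those who fail later. We associate with it the signed measures $\sigma_u(dx)=x\,d\rho_u(x)-\rho_u(x)\,dx$, with total variation $\|\sigma_u\|$.

A function $g$ is TP$_2$ if $g(a,b)g(a',b')\ge g(a,b')g(a',b)$ for $a<a'$ and $b<b'$. We consider four classical forms of positive dependence (see Shaked (1977), Nelsen (2006)).

- $\mathcal R$: $x_u(v)$ is nondecreasing in $u$ (right tail increasing dependence).
- $\mathcal P$: $\tau_{\rm loc}\ge0$ almost surely (cross-ratio at least one).
- $\mathcal M$: for almost every $u$, $\rho_u$ is convex and $\rho_u(0)=0$. When $C$ has a density, this says that the hazard of $U$ given $V=v$ is nonincreasing in $v$. It holds for every TP$_2$ density.
- $\mathcal O$: $U$ and $V$ are independent given a real variable $\Theta$, with continuous conditional survival functions $a_\theta(u)$ and $b_\theta(v)$ that are TP$_2$ in $(\theta,u)$ and $(\theta,v)$. That is, an omitted covariate moves both hazards in the same direction.

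For $\kappa\ge0$, let $\mathcal I_\kappa(z)$ be the set of functions $K_1e^{-B}$ on $[0,t_0]$, where $B$ is nondecreasing and right-continuous with
$$0\le B\le\Lambda_2,\qquad 2\int_{[0,t_0]}S^2\,dB\le\kappa .\tag{2.1}$$
Corollary 3.1 shows that this is the identified set of $\bar F$ when $C\in\mathcal P$ and $\tau\le\kappa$.

To estimate it, let $A_0=\{0\}$, $A_1=A$ and $A_2=\{1,\dots,m\}\setminus A$. Put $H^{(l)}(t|z)=\mathbb P[Y\le t,\xi\in A_l\mid Z=z]$ and $\bar H=1-\sum_lH^{(l)}$. Conditionally independent censoring gives $d\Lambda_l(t)=dH^{(l)}(t)/\bar H(t^-)$. With a kernel $\phi$ and a bandwidth $h_n$, define
$$H_n^{(l)}(t|z)=\frac{\sum_i\phi((z-Z_i)/h_n)\,I(Y_i\le t,\xi_i\in A_l)}{\sum_i\phi((z-Z_i)/h_n)},\qquad
\hat\Lambda_l(t|z)=\int_0^t\frac{dH_n^{(l)}(s|z)}{\bar H_n(s^-|z)},$$
where $\bar H_n=1-\sum_lH_n^{(l)}$. The estimator $\hat{\mathcal I}_\kappa(z)$ is obtained by replacing $\Lambda_l$ with $\hat\Lambda_l$ in $K_1$, in $S=e^{-\Lambda_1-\Lambda_2}$ and in (2.1).

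## 3 Sharp identification

We first express the dependence coefficients through the rank kernel. The curves $\rho_u$ are the incident/dynamic ROC curves of Heagerty and Zheng (2005), and the formula for $\tau$ below is their concordance formula.

**Lemma 3.1** *For every copula,*
$$\tau=4\int_0^1(1-u)\int_0^1\{x-\rho_u(x)\}\,dx\,du,\qquad \bar\tau=2\int_0^1(1-u)\|\sigma_u\|\,du .$$
*Moreover, $C\in\mathcal R$ if and only if $\rho_u(x)\le x$ for all $x$ and almost every $u$. Likewise $C\in\mathcal P$ if and only if $\rho_u(x)/x$ is nondecreasing for almost every $u$, and this holds if and only if $\bar C$ is TP$_2$. Hence $\mathcal M\cup\mathcal O\subset\mathcal P\subset\mathcal R$.*

**Proof.** The variable $U\wedge U'$ has density $2(1-u)$. Condition on its value $u$, and name the copies so that $U=u<U'$. Since $x_u$ is continuous, $\Xi'=x_u(V')$ is uniform. It is independent of $\Xi=x_u(V)$, which has law $\rho_u$, and $\omega=\operatorname{sign}(\Xi-\Xi')$ almost surely. Therefore
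$$\mathbb E[\omega;\ \Xi\vee\Xi'\in dx]=\sigma_u(dx).$$
The value $\Xi\vee\Xi'=x_u(V\wedge V')$ determines $V\wedge V'$, except at the countably many levels where $x_u$ is flat. At those levels $\omega=1$ almost surely. This proves both formulas, since $\sigma_u[0,1]=2\int(x-\rho_u)\,dx$. It also shows that $C\in\mathcal P$ means $\sigma_u\ge0$ for almost every $u$, and $\sigma_u=x^2\,d(\rho_u/x)$ on $(0,1]$.

By monotonicity of $x_u$,
$$\rho_u(x_u(v)^-)\le y_u(v)\le\rho_u(x_u(v)),\tag{3.1}$$
with equality on the left when $v$ is the largest point at which $x_u$ takes that value. Since $\partial_ux_u=(x_u-y_u)/(1-u)$, the description of $\mathcal R$ follows.

The TP$_2$ property of $\bar C$ and the monotonicity of $\rho_u(x)/x$ each imply $C\in\mathcal R$, and so $\bar C>0$ on $[0,1)^2$. Then $\bar C$ is TP$_2$ exactly when $-\partial_u\log\bar C=y_u/\{(1-u)x_u\}$ is nonincreasing in $v$. By (3.1) this is the monotonicity of $\rho_u(x)/x$.

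Finally, for $C\in\mathcal O$ the function $\bar C(u,v)=\mathbb E[a_\Theta(u)b_\Theta(v)]$ is TP$_2$ by the composition formula (Karlin, 1968). The other inclusions are immediate. $\square$

Let $\mathcal F$ be the set of distribution functions $F$ on $[0,\infty]$ for which $D=F-N_1$ is nondecreasing and $0\le D\le N_2$. These are Peterson's constraints. For $F\in\mathcal F$ define
$$p(u)=\frac{S(F^{-1}(u))}{1-u},\qquad q(u)=\frac{dN_1}{dF}(F^{-1}(u)).$$
Both lie in $[0,1]$. We have $q(u)=0$ when $F^{-1}(u)$ is an atom of $F$. In particular, $p=0$ implies $q=0$.

The next theorem says that the data fix one point on each curve $\rho_u$ and impose nothing else. Building a copula from relative ranks is the insertion construction of Kenyon et al. (2020). Here it has to be carried out so as to reproduce the competing risks data.

**Theorem 3.1** *Let $F$ be a distribution function on $[0,\infty]$ and $(\rho_u)$ a measurable family of distribution functions on $[0,1]$. There is a model with first margin $F$ and rank kernel $(\rho_u)$ if and only if $F\in\mathcal F$ and*
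$$\rho_u(p(u)^-)\le q(u)\le\rho_u(p(u))\quad\text{for almost every }u.\tag{3.2}$$

**Proof.** *Necessity.* In a model $D(t)=\mathbb P[T\le t,\varepsilon=2]$, so $F\in\mathcal F$. Also $\mathbb P[\varepsilon=1\mid U]=q(U)$, because $U=F(T)$ off the atoms of $F$ and both sides vanish on the atoms. As $X$ has no atoms,
$$\bar C(F(t),G(t))=\bar C(F(t^-),G(t^-))=S(t).$$
If $\varepsilon=1$, then $U\ge F(T^-)$ and $V\ge G(T^-)$, so $\bar C(U,V)\le S(T)$. If $\varepsilon=2$, then $U\le F(T)$ and $V\le G(T)$, so $\bar C(U,V)\ge S(T)$. Dividing by $1-U$ gives (3.2).

*Sufficiency, step 1.* Take independent uniform variables $U$ and $\zeta$. Put $T=F^{-1}(U)$ and $W=(1-U)\rho_U^{-1}(\zeta)$. Let $\varepsilon=1$ if $\zeta\le q(U)$ and $\varepsilon=2$ otherwise. Then $\mathbb P[T\le t,\varepsilon=1]=N_1(t)$, and (3.2) gives
$$0\le W\le S(T)\ \text{ if }\varepsilon=1,\qquad S(T)\le W\le1-U\ \text{ if }\varepsilon=2 .\tag{3.3}$$
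We shall construct a uniform $V$ with $W=\bar C(U,V)$, and then the margin $G$.

*Step 2: a finite population.* Take independent copies of $(U,T,W,\varepsilon)$. Fix a realization for which the empirical laws converge weakly and the empirical versions of $\mathbb P[U\le u]$ and $N_1$ converge uniformly. Number the first $n$ copies so that $U_1<\dots<U_n$. In this proof $T_i=F^{-1}(U_i)$, and all $o(n)$ terms are uniform in the indices.

We give these individuals distinct ranks $v_i\in\{1,\dots,n\}$, using an integer pointer that starts at $0$. At step $i$:

1. Raise the pointer as little as possible so that at most $nS(T_i)$ unused ranks lie above it and, if $\varepsilon_i=2$, at least one unused rank lies at or below it. Call its position $g_i$, and let $s_i$ be the number of unused ranks above it.
2. If $\varepsilon_i=1$ and $s_i>0$, choose an unused rank $v_i>g_i$. Otherwise choose an unused rank $v_i\le g_i$. In either case, make the number $w_i$ of unused ranks above $v_i$ as close as possible to $nW_i$.

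We claim that $s_i=nS(T_i)+o(n)$. The upper bound holds by construction. Let $l\le i$ be the last step at which the pointer moved, or $l=1$ if there is none. Since $l=nU_l+o(n)$ and $1-U_l\ge S(T_l)$,
$$s_l\ge\min\{\lfloor nS(T_l)\rfloor,\,n-l\}\ge nS(T_l)-o(n).$$
From then until step $i$, only individuals with label 1 reduce the count. Hence
$$s_i\ge nS(T_l)-n\{N_1(T_i)-N_1(T_l)\}-o(n)\ge nS(T_i)-o(n),$$
which proves the claim.

The available values of $w_i$ are $0,\dots,s_i-1$ above the pointer, and $s_i,\dots,n-i$ at or below it. By (3.3), $w_i=nW_i+o(n)$. The steps with $\varepsilon_i=1$ and $s_i=0$ have $S(T_i)=o(1)$. There are $o(n)$ of them, since $\mathbb P[\varepsilon=1,S(T)\le\delta]\le\delta$ for every $\delta>0$.

*Step 3: the limit.* Along a subsequence, the empirical law of $(U_i,W_i,\varepsilon_i,v_i/n)$ converges to the law of a vector $(U,W,\varepsilon,V)$ with $V$ uniform. Let $C$ be the copula of $(U,V)$. The empirical survival function of $(U_i,v_i/n)$ converges uniformly to the continuous function $\bar C$, and it equals $w_i/n$ at the $i$th point. Thus $W=\bar C(U,V)$ almost surely, and $C$ has rank kernel $(\rho_u)$.

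By Helly's theorem we may assume that the step functions equal to $g_i/n$ on $[U_i,U_{i+1})$ converge to a nondecreasing function $g$ at its continuity points. At these points the claim of step 2 gives
$$\bar C(u,g(u))=S(F^{-1}(u)).\tag{3.4}$$
For such a $u$ and for $v<g(u)$, the open set $\{\varepsilon=1,U>u,V<v\}$ has empirical mass $o(1)$, and hence limiting mass zero. The same holds for $\{\varepsilon=2,U<u,V>v\}$ when $v>g(u)$. Taking countable unions, almost surely
$$V\ge g(U)\ \text{ if }\varepsilon=1,\qquad V\le g(U)\ \text{ if }\varepsilon=2.\tag{3.5}$$

*Step 4: the second margin.* Fix $t<\infty$, put $u=F(t)<1$, and set $g(0^-)=0$. Approaching $u$ from either side in (3.4) gives
$$\bar C(u,g(u^-))\ge S(t)\ge\bar C(u,g(u^+)).$$
Take the largest $v\in[g(u^-),g(u^+)]$ with $\bar C(u,v)=S(t)$. It is nondecreasing in $t$. Let $G$ be its right-continuous version, with $G(\infty)=1$. Then $\bar C(F(t),G(t))=S(t)$ for all $t$, and $G(T^-)\le g(U)\le G(T)$ almost surely.

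Put $T^*=G^{-1}(V)$. By (3.5), $T^*\le T$ when $\varepsilon=2$. When $\varepsilon=1$ we have $T^*\ge T$, unless $V$ is one of the countably many levels at which $G$ is flat, which has probability zero. Finally $T\wedge T^*$ has survival function $S$, and the incidence of label 1 is $N_1$. So the incidence of label 2 is $N_2$. $\square$

Optimizing over joint laws is now a problem about plane curves, which can be solved separately for each $u$. Write $\langle c\rangle=2\int_0^1(1-u)c(u)\,du$.

**Theorem 3.2** *Let $F\in\mathcal F$, and consider the models with first margin $F$.*

*(a) The values of $\tau$ fill exactly the interval*
$$\Big[-1+4\int S\,dD,\ \ 1-4\int(N_2-D)\,dN_1\Big].$$

*(b) The minimum of $\bar\tau$ is $\langle(p\vee q)\,|p-q|\rangle$.*

*(c) For each of the classes $\mathcal R$, $\mathcal P$ and $\mathcal M$, there is a model with copula in that class if and only if $q\le p$ almost everywhere. The minimum of $\tau$ is then, respectively,*
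$$\langle(p-q)^2\rangle,\qquad\langle p(p-q)\rangle,\qquad\langle p-q\rangle .$$

**Proof.** By Lemma 3.1 and Theorem 3.1, it suffices to optimize over one distribution function $\rho$ with $\rho(p^-)\le q\le\rho(p)$. The optimizers below are measurable in $(p,q)$. In (b) and (c) we take $\rho(x)=x$ when $p=0$, and otherwise assume $p>0$.

(a) On $[0,1)$, the smallest admissible $\rho$ is $qI(x\ge p)$ and the largest is $q+(1-q)I(x\ge p)$. Their integrals are $q(1-p)$ and $1-p(1-q)$, and their mixtures are admissible. It remains to note that
$$\int(1-u)p(1-q)\,du=\int S\,dD,\qquad \int(1-u)q(1-p)\,du=\int(\bar F-S)\,dN_1,$$
and that $\bar F-S=N_2-D$.

(b) Complete the graph of $\rho$ by vertical segments. Then $\|\sigma\|$ is the integral of $|x\,dy-y\,dx|$ along this curve. On the part from $(p,q)$ to $(1,1)$ we have $x\ge p$, $y\ge q$ and
$$|x\,dy-y\,dx|=x^2|d(y/x)|=y^2|d(x/y)| .$$
If $q\le p$, the first expression gives $\|\sigma\|\ge p^2(1-q/p)$. If $q>p$, the second gives $\|\sigma\|\ge q^2(1-p/q)$. Equality holds in both cases for
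$$\rho(x)=qx/p\ \ (x<p),\qquad\rho(x)=q\vee x\ \ (x\ge p).\tag{3.6}$$

(c) In each class $q\le\rho(p)\le p$. Suppose conversely that $q\le p$. In $\mathcal P$ we have $\tau=\bar\tau$, and (3.6) has $\rho(x)/x$ nondecreasing, so (b) applies. In $\mathcal R$, the largest admissible $\rho$ equals $q$ on $[q,p)$ and $x$ elsewhere. In $\mathcal M$, it is the broken line through $(0,0)$, $(p,q)$ and $(1,1)$. The corresponding values of $2\int(x-\rho)\,dx$ are $(p-q)^2$ and $p-q$. $\square$

**Corollary 3.1** *The margins of the models with $C\in\mathcal P$ and $\tau\le\kappa$ are exactly those given on $[0,\infty)$ by $\bar F=K_1e^{-B}$, where $B$ is nondecreasing and right-continuous, $0\le B\le\Lambda_2$, and*
$$2\int S^2\,dB\le\kappa .$$
*Their restrictions to $[0,t_0]$ form $\mathcal I_\kappa$. For $C\in\mathcal M$, the last condition becomes $2\int SK_1\,d(1-e^{-B})\le\kappa$.*

**Proof.** Let $F\in\mathcal F$ and $B=\log(K_1/\bar F)$. When $F^{-1}(u)<\infty$, put
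$$\beta(u)=\log\frac{K_1(F^{-1}(u))}{1-u}=\int_0^u\frac{p(s)-q(s)}{S(F^{-1}(s))}\,ds.\tag{3.7}$$
The equality holds because $q$ vanishes on the jumps of $F$. We have $B=\beta\circ F$, and $\beta$ increases across these jumps. So $q\le p$ almost everywhere exactly when $B$ is nondecreasing. The condition $\bar F\ge S$ reads $B\le\Lambda_2$.

Conversely, every such $B$ defines an element of $\mathcal F$, since $dF\ge\bar F\,d\Lambda_1\ge dN_1$. By (3.7),
$$(1-u)p(p-q)\,du=S^2\,d\beta,\qquad(1-u)(p-q)\,du=SK_1\,d(1-e^{-\beta}),$$
with $S$ and $K_1$ evaluated at $F^{-1}(u)$. Now apply Theorem 3.2(c). A function $B$ given on $[0,t_0]$ can be continued as a constant. $\square$

The class $\mathcal O$ is not described through the rank kernel. It requires the following inequality.

**Lemma 3.2** *Let $a=a(\Theta)$ and $b=b(\Theta)$ be bounded, nonnegative, nondecreasing functions of $\Theta$ with positive means. Let primes refer to an independent copy $\Theta'$. Then*
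$$\mathbb E[I(\Theta<\Theta')\,a'b'(a'-a)(b'-b)]\ \ge\ \frac{(\mathbb E\,ab)^2}{\mathbb Ea\;\mathbb Eb}\,\operatorname{Cov}(a,b).$$

**Proof.** Let $\nu$ be the measure with density $I(\Theta<\Theta')(a'-a)(b'-b)$. Its mass is $c=\operatorname{Cov}(a,b)$, and we may assume $c>0$. Chebyshev's inequality for monotone functions gives $c\int a'b'\,d\nu\ge\int a'\,d\nu\int b'\,d\nu$. By symmetry it suffices to prove $\int a'\,d\nu\ge c\,\mathbb E[ab]/\mathbb Eb$.

Put $\pi_y=\mathbb P[b>y]$ and $\bar a_y=\mathbb E[a\mid b>y]$. Write $(b'-b)^+=\int_0^\infty I(b\le y<b')\,dy$. The function $x\mapsto\mathbb E[I(b\le y)(x-a)]$ is nondecreasing, so Chebyshev's inequality on the event $\{b'>y\}$ yields
$$\int a'\,d\nu\ge\int\bar a_y\operatorname{Cov}(a,I(b>y))\,dy=\int\pi_y\bar a_y(\bar a_y-\mathbb Ea)\,dy .$$
We have $\int\pi_y\,dy=\mathbb Eb$ and $\int\pi_y\bar a_y\,dy=\mathbb E[ab]$. By the Cauchy–Schwarz inequality, the right side is at least $(\mathbb E[ab])^2/\mathbb Eb-\mathbb Ea\,\mathbb E[ab]=c\,\mathbb E[ab]/\mathbb Eb$. $\square$

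Negative dependence leads to one more family of curves. Fix $t<\infty$. For $c\in[S(t),1]$, let $\bar F_c$ solve on $[0,t]$ the equation
$$d\log\bar F_c=-\frac{dN_1}{R_c},\qquad R_c=S\vee(c\wedge\bar F_c),\qquad\bar F_c(0)=1 .$$
This is the Kaplan–Meier equation with an enlarged risk set. Its coefficient is Lipschitz in $(\bar F_c,c)$, so the solution is unique and continuous in $c$. It runs from $K_1$ at $c=S(t)$ to $1-N_1$ at $c=1$. Put $k(c)=2\int_0^t(R_c-S)\,dN_1$, and choose $c(\kappa)$ with $k(c(\kappa))=\kappa$ if $\kappa<k(1)$. Otherwise put $c(\kappa)=1$.

**Theorem 3.3** *Fix $t<\infty$ and $\kappa\ge0$. Under each restriction below, the set of values of $\bar F(t)$ is exactly the stated interval, all functions being evaluated at $t$.*

| | Restriction | Identified interval |
|---|---|---|
| (i) | $\tau=0$ | $[\,S,\ 1-N_1\,]$ |
| (ii) | $\bar\tau\le\kappa$ | $[\,S\vee K_1e^{-\kappa/(2S^2)},\ \bar F_{c(\kappa)}\,]$ |
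| (iii) | $C\in\mathcal P$, $\tau\le\kappa$ | $[\,S\vee K_1e^{-\kappa/(2S^2)},\ K_1\,]$ |
| (iv) | $C\in\mathcal M$, $\tau\le\kappa$ | $[\,S\vee\{K_1-\kappa/(2S)\},\ K_1\,]$ |
| (v) | $C\in\mathcal O$, $\tau\le\kappa$ | $[\,S\vee K_1\{1+\kappa/(2S^2)\}^{-1},\ K_1\,]$ |

*More generally than (i), for $0\le\delta\le N_2(t)$ the values of $\tau$ compatible with $F(t)=N_1(t)+\delta$ form an interval with endpoints $4S(t)\delta-1$ and $1-4\int_0^t(N_2-\delta)^+\,dN_1$.*

**Proof.** (i) By Theorem 3.2(a), the attainable pairs $(D,\tau)$ form a convex set. If $D(t)=\delta$, then
$$\int S\,dD\ge S(t)\delta,\qquad\int(N_2-D)\,dN_1\ge\int_0^t(N_2-\delta)^+\,dN_1 .$$
The first bound is attained by $D=\delta I_{[t,\infty)}$, with the remaining mass at infinity. The second is approached by taking $D=N_2\wedge\delta$ before $t'$ and $D=N_2$ from $t'$ on, and letting $t'\downarrow t$. This proves the last assertion.

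The left endpoint is attained and is at most $4S(1-S)-1\le0$. The right endpoint is at least $1-4N_1N_2>0$. So $\tau=0$ is possible for every $\delta$.

(iii), (iv) The two integrals in Corollary 3.1 are at least $S(t)^2B(t)$ and $S(t)\{K_1(t)-\bar F(t)\}$, respectively. Equality holds for $B=bI_{[t,\infty)}$, and every $b\in[0,\Lambda_2(t)]$ satisfies the other constraints.

(ii) By Theorem 3.2(b) and (3.7), $\bar\tau\ge\langle p(p-q)^+\rangle\ge2S(t)^2B(t)$. Together with (iii), this settles the values below $K_1(t)$.

Continue $F_c$ after $t$ with hazard $d\Lambda_1$. Since $R_c\ge S$, we have $\bar F_c\ge K_1\ge S$. Hence $R_c\le\bar F_c$ and $F_c\in\mathcal F$. For this margin $q=R_c/\bar F_c\ge p$ up to time $t$, and $q=p$ afterwards. Its minimal $\bar\tau$ is therefore $k(c)$.

We now show that every $F\in\mathcal F$ with $\bar F(t)>\bar F_c(t)$ requires $\bar\tau>k(c)$. Put $R=S\vee(\bar F\,dN_1/dF)$. Then
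$$\bar\tau\ge\langle q(q-p)^+\rangle\ge2\int_0^t(R-S)\,dN_1,\qquad-d\log\bar F\ge dN_1/R .$$
Let $w=(c\wedge\bar F_c)^2$ and $E=\log(\bar F/\bar F_c)$. On $[S,\infty)$, the function $x\mapsto x+w/x$ is smallest at $R_c$. It follows that
$$\int_0^t(R-R_c)\,dN_1\ge\int_0^tw\Big(\frac1{R_c}-\frac1R\Big)dN_1\ge\int_0^tw\,dE=w(t)E(t)-\int_0^tE\,dw .$$
The continuous function $w$ is nonincreasing, and it varies only on the terminal interval where $\bar F_c\le c$. There $dF_c=dN_1\le dF$, so $\bar F-\bar F_c$ is nonincreasing and hence positive. Thus the right side is strictly positive, as required. This gives the upper endpoint, and the intermediate values follow by continuity in $c$.

(v) For $\theta<\theta'$, let $J_1$ be the mean of $\operatorname{sign}(U'-U)$ given $(\Theta,\Theta')=(\theta,\theta')$. Define $J_2$ in the same way from $V$. Since $a_\theta/a_{\theta'}$ is nonincreasing, for every $u$ we have
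$$J_1=\int a_{\theta'}^2\,d(-a_\theta/a_{\theta'})\ge a_{\theta'}(u)\{a_{\theta'}(u)-a_\theta(u)\}\ge0,$$
and similarly for $J_2$. Conditional independence gives $\tau=2\mathbb E[I(\Theta<\Theta')J_1J_2]$.

Apply Lemma 3.2 with $a=a_\Theta(F(t))$ and $b=b_\Theta(G(t))$, for which $\mathbb E[ab]=S(t)$. By Lemma 3.1 and (iii) with the two risks exchanged, $\bar G\le K_2$. Therefore
$$\tau\ge2S^2\Big(\frac S{\bar F\bar G}-1\Big)\ge2S^2\Big(\frac{K_1}{\bar F}-1\Big).$$
Together with $S\le\bar F\le K_1$, this proves the bounds.

For sharpness let $\pi\in[K_2(t),1)$, and choose $s<t$ with $K_2(t)=\pi K_2(s)$. Take two types of individuals, with $T$ and $T^*$ independent within each type.

- The healthy type has probability $\pi$. Its $T$ has hazard $d\Lambda_1$. Its $T^*$ has hazard zero on $(s,t]$ and $d\Lambda_2$ elsewhere.
- For the frail type, $T$ has hazard $d\Lambda_1$ before $t$ and puts its remaining mass at $t$. The survival function of $T^*$ is $K_2$ up to $s$, and $\{K_2-K_2(t)\}/(1-\pi)$ on $[s,t]$.

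Then $\bar G=K_2$, and $T\wedge t$ is independent of $T^*$ and of the type. Only healthy individuals are at risk from time $t$ on. So the data are reproduced, and $\bar F(t)=\pi K_1(t)$.

Breaking atoms by independent uniform variables gives a copula in $\mathcal O$ with $J_1=K_1(t)^2$ and $J_2=K_2(s)^2$. Hence $\tau=2\pi(1-\pi)J_1J_2=2S(t)^2(1/\pi-1)$, which is the case of equality. Independence gives $\pi=1$. $\square$

Note that the atoms used in (iii) and (iv) are only a convenience. By Corollary 3.1, the jump of $B$ can be replaced by a slightly smaller continuous increase just before $t$. The second margin of the minimizing models has no finite atoms either. Indeed, their kernels are linear on $[0,p)$. For $u<F(t)$ and $v=G(t)$ we have $x_u(v)\le p$ and $y_u(v)\le q$, so (3.1) gives $y_u(v)/x_u(v)=q/p$. Integrating $\partial_u\log\bar C$ yields $S=\bar GK_1$, that is, $\bar G=K_2$.

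The pointwise bounds need not be attained at all times by one model, so integrating them does not in general give the sharp bound on (1.1). That bound is obtained by a one-dimensional minimization.

**Theorem 3.4** *Let $\psi$ be continuous and nondecreasing on $[0,t_0]$. Put $\Psi(t)=\int_t^{t_0}K_1\,d\psi$ and $r_0=\psi(0)+\Psi(0)$. Over the models with $C\in\mathcal P$ and $\tau\le\kappa$, the regression (1.1) takes exactly the values in $[r_0-\Gamma_\kappa,\,r_0]$, where*
$$\Gamma_\kappa=\inf_{\lambda\ge0}\Big\{\lambda\kappa+\int_0^{t_0}\max_{s\le t\le t_0}\big[K_2(s)\Psi(t)-2\lambda S(t)^2\big]^+\,d\Lambda_2(s)\Big\}.$$

**Proof.** By Corollary 3.1, $r_0-r=Q(B)$, where $Q(B)=\int_0^{t_0}K_1(1-e^{-B})\,d\psi$ and $B$ ranges over (2.1). The corresponding set of measures $dB$ is convex, is weakly compact and contains $0$. As $Q$ is continuous and nonnegative on it, its range is $[0,\max Q]$. For $\kappa=0$, both $\max Q$ and $\Gamma_0$ vanish.

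Let $\kappa>0$. The functional $Q$ is concave, and $B=0$ satisfies the integral constraint strictly. Lagrange duality (Luenberger, 1969, Section 8.6) gives
$$\max Q=\inf_{\lambda\ge0}\Big[\lambda\kappa+\sup_B\Big\{Q(B)-2\lambda\int S^2\,dB\Big\}\Big],$$
where now $B$ is only required to be nondecreasing and right-continuous with $0\le B\le\Lambda_2$.

For $0<y\le\Lambda_2(t_0)$, let $s_y$ and $t_y$ be the first times at which $\Lambda_2$ and $B$ reach $y$. Thus $t_y\in[s_y,t_0]\cup\{\infty\}$. With $\Psi(\infty)=S(\infty)=0$, the expression in braces is
$$\int_0^{\Lambda_2(t_0)}\ell(y,t_y)\,dy,\qquad\ell(y,t)=e^{-y}\Psi(t)-2\lambda S(t)^2 .$$
It is at most the integral of the pointwise maximum of $\ell(y,\cdot)$.

Let $t_y^*$ be the largest maximizer. For $y<y'$, the difference $\ell(y',t)-\ell(y,t)$ is nondecreasing in $t$, and $s_y\le s_{y'}$. Hence $t_y^*\le t_{y'}^*$. So the pointwise maximum is attained by taking $B(t)$ equal to the Lebesgue measure of $\{y:t_y^*\le t\}$. The substitution $y=\Lambda_2(s)$ completes the proof. $\square$

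## 4 Strong uniform convergence

Let $\Delta\subset\mathbb R^d$ be compact with nonempty interior, and let $f$ be the density of $Z$. We assume the following.

**F1.** $\inf_{z\in\Delta}\bar H(t_0|z)\ge\gamma>0$ and $\inf_{z\in\Delta}f(z)>0$.

**F2.** On a neighbourhood of $\Delta$, the functions $f$ and $H^{(l)}(t|\cdot)f$, for $l=0,1,2$, have second derivatives bounded uniformly in $t\le t_0$.

**F3.** The kernel $\phi$ is a symmetric, Lipschitz, compactly supported probability density, and $h_n=(\log n/n)^{1/(d+4)}$.

Assumption F1 keeps the denominators away from zero, and F2 controls the bias. Both concern observable quantities only. The copula and the latent margins may vary arbitrarily with $z$. Put $\alpha_n=h_n^2$.

**Lemma 4.1** *Under F1–F3, for $l=1,2$,*
$$\sup_{z\in\Delta}\ \sup_{t\le t_0}|\hat\Lambda_l(t|z)-\Lambda_l(t|z)|=O(\alpha_n)\quad a.s.$$

**Proof.** Divide the numerator and the denominator of $H_n^{(l)}$ by $nh_n^d$. Each becomes an average of independent terms whose size and variance are $O(h_n^{-d})$. We have $nh_n^d\alpha_n^2=\log n$. By Bernstein's inequality, for $a\ge1$ a deviation $a\alpha_n$ from the mean has probability at most $2n^{-c_0a}$, where $c_0>0$ does not depend on $(t,z)$. The same holds for left limits in $t$.

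The Lipschitz property of $\phi$ and monotonicity in $t$ reduce the supremum to polynomially many points, with error $O(1/n)$. Taking $a$ large, the Borel–Cantelli lemma bounds the stochastic error by $O(\alpha_n)$ almost surely. Taylor's formula and the symmetry of $\phi$ bound the bias by $O(h_n^2)$. Hence $H_n^{(l)}-H^{(l)}=O(\alpha_n)$ uniformly, for $l=0,1,2$.

Finally,
$$\hat\Lambda_l-\Lambda_l=\int\Big(\frac1{\bar H_n(s^-)}-\frac1{\bar H(s^-)}\Big)dH_n^{(l)}+\int\frac{d(H_n^{(l)}-H^{(l)})}{\bar H(s^-)} .$$
By F1 the first term is $O(\alpha_n)$. So is the second, after integration by parts. $\square$

Results of this type are due to Dabrowska (1989), and the last decomposition is the one used by Bordes and Gneyou (2011). We gave the proof because the bias is stated there as $h_n^{2d}$, whereas two derivatives yield $h_n^2$.

Let $d_H$ be the Hausdorff distance induced by the supremum norm on $[0,t_0]$.

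**Theorem 4.1** *Under F1–F3,*
$$\sup_{\kappa\ge0}\ \sup_{z\in\Delta}\ d_H\big(\hat{\mathcal I}_\kappa(z),\mathcal I_\kappa(z)\big)=O\big((\log n/n)^{2/(d+4)}\big)\quad a.s.$$
*The infimum and supremum of $\psi(0)+\int_0^{t_0}g\,d\psi$ over $g\in\hat{\mathcal I}_\kappa(z)$ converge to the sharp bounds on (1.1) at the same rate. This holds uniformly in $\kappa$, in $z$, and in continuous $\psi$ of total variation at most one.*

**Proof.** Suppose that $|\hat\Lambda_l-\Lambda_l|\le\delta\le1$ on $[0,t_0]$ for $l=1,2$. Then $\hat S^2/S^2$ lies between $e^{-4\delta}$ and $e^{4\delta}$. If $B$ satisfies either the true or the estimated version of (2.1), then $B'=e^{-4\delta}(B-\delta)^+$ satisfies the other. By F1, $B\le1+\log(1/\gamma)$, so
$$|B-B'|\le\delta\{5+4\log(1/\gamma)\}.$$
Since $x\mapsto e^{-x}$ is 1-Lipschitz on $[0,\infty)$, we get $d_H\le\delta\{6+4\log(1/\gamma)\}$ for every $\kappa$. Lemma 4.1 gives the first assertion, and integration against $d\psi$ gives the second. $\square$

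The rate for the set is minimax optimal for every $\kappa$, by the argument of Stone (1982). The upper envelope of $\mathcal I_\kappa(z)$ is $K_1(\cdot|z)$, so an estimator of the set yields an equally accurate estimator of $K_1(t_0|z)$. Take $Z$ uniform on a large cube and no censoring. Let the two hazards be constant in time, equal to $1+c\,h_n^2\,b((z-z_i)/h_n)$ and $1$, where $b$ is a smooth bump and the centres $z_i$ give disjoint supports. This produces of the order of $h_n^{-d}$ alternatives. They are separated by a multiple of $c\alpha_n$, and their sample Kullback–Leibler divergences are $O(c^2\log n)$. Fano's inequality applies for small $c$.

## 5 Concluding remarks

The bounds in (1.2) need only two Kaplan–Meier curves. For example, let $S(t)=0.70$, $K_1(t)=0.80$ and $\kappa=0.05$. The smallest latent survival probability is $0.760$ in $\mathcal P$, $0.761$ in $\mathcal O$ and $0.764$ in $\mathcal M$. With $\tau=0$ alone it is $0.70$. Read in the other direction, $2S(t)^2\log\{K_1(t)/x\}$ is the least Kendall's tau with which a copula in $\mathcal P$ can lower the latent survival probability to $x\in[S(t),K_1(t)]$.

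The form of positive dependence affects the order of the bias. In $\mathcal P$ it is $O(\kappa)$. In $\mathcal R$, suppose that $\delta\Lambda_1\le\Lambda_2$ and take $B=\delta\Lambda_1$. Theorem 3.2(c) gives a minimal $\tau$ of $2\delta^2(1+\delta)^{-1}\int S^2\,d\Lambda_1\le\delta^2$. So the bias can be of order $\sqrt\kappa$.

With many causes, it may be easier to bound the pairwise coefficients $\tau_{jk}$ between $T_j$ and $T_k$.

**Corollary 5.1** *Suppose that $T_1,\dots,T_m$ are finite and independent given $\Theta$, with hazard rates $\lambda_j(t|\theta)$ nonincreasing in $\theta$. Then $\bar F(t)$ lies in the interval of Theorem 3.3(v) with $\kappa=\sum_{j\in A}\sum_{k\notin A}\tau_{jk}$.*

**Proof.** The copula of $(T,T^*)$ belongs to $\mathcal O$, and
$$J_1=\sum_{j\in A}\int\mathbb P[T>t\mid\theta]\,\mathbb P[T>t\mid\theta']\,\{\lambda_j(t|\theta)-\lambda_j(t|\theta')\}\,dt .$$
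Replacing $T$ by $T_j$ in the $j$th term increases it and gives the corresponding quantity for $T_j$ alone. The same holds for $J_2$. Hence $\tau\le\kappa$. $\square$

We do not claim that this last bound is sharp when $m>2$. The exact identified set under a prescribed matrix of pairwise coefficients remains open, as does the exact set under a TP$_2$ density, for which Theorem 3.3(iv) gives a valid bound.
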